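# A three-halves law for the frequency resolution of input-locked delay-and-coincidence networks

Claude

*Autonomous unpublished manuscript*

*Short title:* The delay cost of frequency resolution

## Abstract

**Reichenbach and Hudspeth found that a random network of delay lines and coincidence detectors, driven by $L$ phase-locked spikes with Gaussian jitter $s$, resolves period differences of order $s/\sqrt L$. We determine how far better wiring and a better readout can improve on this. As in their analytical model, neurons fire at the times of their external inputs, and each connection is tested against one specified later cycle. We allow delays of several cycles, relay neurons that fire at every input, and any readout of which neurons fire in which cycles. If the delays of all connections add up to $\Lambda$ cycles, no such network resolves a difference below $s/(36\Lambda^{3/2}\sqrt L)$. For large $\Lambda$, $L\ge\Lambda^{3/2}$, and a coincidence window of at least $4s$, a network fed by one fiber attains this limit within a factor $O(\ln^4\Lambda)$. Under the same conditions, and up to logarithms of $\Lambda$ and $L$, the optimal exponent of $\Lambda$ is 1 when the delays are confined to one octave and 5/4 when every neuron has independent jitter. The lower bounds follow from an inequality between Fisher information and the power dissipated in a random resistor network.**

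## Author Summary

A neuron can test the period of a tone by comparing a fresh spike with a delayed one. Delays require wire. Given a fixed supply, should a network use many short lines or a few long ones?

In an idealized model we show that a mixture does far better than either choice. Short lines measure the timing error of each spike. Once known, these errors turn every use of a long line into a different measurement. Sharing the wire equally among all scales of delay is nearly optimal, and we prove a limit that no wiring or readout in the model can pass.

## Introduction

Auditory-nerve spikes lock to the phase of a low-frequency tone. Licklider proposed that the brain extracts the period by delaying these spikes and detecting coincidences [1]. A standing objection is that the required delay lines are hard to find [2]. It is therefore natural to ask how much resolution a given amount of delay can provide.

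An ideal observer of all spike times has an error that falls as the $-3/2$ power of the tone's duration [3,4]. Models based on interspike intervals yield the power $-1/2$ [5]. These calculations assume that times can be measured, whereas a coincidence detector reports only whether an interval falls in a window.

Reichenbach and Hudspeth analyzed a network of such detectors [6]. It is sparse and random, its delays are all near one period, and each neuron is read out as either active or inactive. They derived a threshold $\pi s/\sqrt{2L}$ that does not depend on the network's parameters. They also suggested that correlations between spikes could improve the resolution, but left open by how much.

An answer requires an upper bound on the information in a large table of dependent binary comparisons. The Fisher information of quantized data is well understood for independent samples [7,8], and it can be bounded from below through moments [9]. Electrical resistance is known to govern estimation from pairwise comparisons when each comparison has its own noise [10]. In a coincidence network, however, the jitter of one spike enters every comparison in which that spike takes part. We know of no earlier upper bound that captures this dependence, nor of an optimal relation between total delay and resolution.

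Here we obtain both for the analytical model of [6], extended to longer delays and to relay neurons. The lower bounds on the resolution hold for every wiring and every readout of the cycle-by-cycle firing pattern. The constructions match them up to logarithms for large networks, long tones, and windows of at least four times the jitter.

## Results

An input fiber $m$ delivers spikes at the times $X_{m,n}=nT+s\xi_{m,n}$, $n=1,\dots,L$, in which the $\xi_{m,n}$ are independent standard Gaussian variables. Each neuron is attached to one fiber, and several neurons may share a fiber. A connection $\alpha$ from a neuron on fiber $m$ to one on fiber $m'$ has a delay $t_\alpha$ and a *span* $D_\alpha\in\{1,2,\dots\}$, the number of cycles that it bridges. A spike sent in cycle $n$ is coincident when

$$|X_{m',n+D_\alpha}-X_{m,n}-t_\alpha|\le\tau. \tag{1}$$

For $D_\alpha=1$ this is Equation S1 of [6]. A neuron that receives a coincident spike fires at the time of its own input spike (Methods).

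The network's *total delay* is $\Lambda=\sum_\alpha D_\alpha$. Its *resolution* $\Delta T$ is the infimum of the differences $\delta>0$ for which some readout tells $T$ from $T+\delta$ with 95% accuracy under each period. The network may be designed for the reference period $T$. Throughout, $c$ denotes an absolute constant that can change from line to line. All proofs are in the Supplementary Methods.

How can one bound all readouts at once? Each outcome in Equation 1 is fixed by the signs of two affine functions of the spike times. The following inequality applies to any such collection of signs.

**Lemma 1.** *Let $X$ be a Gaussian vector with identity covariance and mean $\mu+\vartheta h$. Let $r_e(x)=a_e\cdot x-b_e$ be finitely many nonconstant affine functions. The Fisher information about $\vartheta$ in the signs of all the $r_e(X)$ satisfies*

$$I\le \mathbb E\,\mathcal E(X),\qquad \mathcal E(x)=\min_\phi\left\{|h-\phi|^2+4\sum_e\frac{(a_e\cdot\phi)^2}{r_e(x)^2}\right\}. \tag{2}$$

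For our networks $\mathcal E$ is the power dissipated in an electrical circuit. Each input spike is a node, tied through a unit resistor to a voltage equal to its cycle number. Each window edge joins two nodes by a conductance $4/r_e^2$, which is large when the comparison is nearly a tie. Estimating the dissipation gives our first limit.

**Theorem 1.** *Every network with total delay $\Lambda$, smallest span $D_{\min}$, and largest span $D_{\max}$ obeys*

$$\Delta T\ \ge\ \frac{s}{36\,\Lambda\sqrt L}\sqrt{\frac{D_{\min}}{D_{\max}}}\ \ge\ \frac{s}{36\,\Lambda^{3/2}\sqrt L}. \tag{3}$$

*If all spans equal one, and $d_m$ connection ends lie on the neurons of fiber $m$, then also*

$$\Delta T\ge \frac{s}{26\sqrt{L\sum_m d_m^2}}. \tag{4}$$

Consider the random network of [6], with $N$ neurons and connectivity $C$, and give each neuron its own fiber. Then $d_m$ is binomial with mean $2C$, so $\mathbb E d_m^2\le4C^2+2C$. By Markov's inequality, with probability at least $1-p$ over the wiring,

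$$\Delta T\ge\frac{s\sqrt p}{26\sqrt{(4C^2+2C)NL}}. \tag{5}$$

No use of correlations in the firing pattern therefore improves on the power $L^{-1/2}$. At fixed $C$, the gain from network size is at most of order $\sqrt N$.

Can the exponent 3/2 in Equation 3 be reached? The first inequality shows that spans within one octave, whether short or long, allow an exponent of only 1. Combining many octaves closes the gap.

**Theorem 2.** *Let $\tau\ge s/2$, let $\Lambda$ exceed an absolute constant, and let $1\le D\le\Lambda$ and $L\ge8D$. There is a network on a single fiber, with one relay, total delay at most $\Lambda$, and spans at most $D$, for which*

$$\Delta T\le c\,s\left(\frac{\ln^4\Lambda}{\Lambda\sqrt{DL}}+\frac1{L^{3/2}}\right). \tag{6}$$

*Each of its delays $t_\alpha$ lies within $\tau+cs\sqrt{\ln\Lambda}$ of $D_\alpha T$.*

The first term matches Equation 3 up to the logarithm for every bound $D$ on the spans. The second has the order of the ideal observer's error for one fiber.

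The network has spans $1,2,4,\dots$ and gives each an equal share of the total delay. Ignoring logarithms, the idea is as follows. The $\Lambda$ connections of span one measure each interspike interval to within $s/\Lambda$. Only $\Lambda/w$ connections of span $w$ are affordable, but each is used $w$ times between two adjacent blocks of $w$ cycles. The jitter, already known from the shorter connections, displaces each use differently. The two blocks are thus compared through $\Lambda$ distinct thresholds, and the precision $s/\Lambda$ persists up to blocks of $\Lambda$ cycles. One such block gives the period to within $s/\Lambda^2$, and averaging $L/\Lambda$ blocks yields $s\Lambda^{-3/2}L^{-1/2}$.

This design requires many neurons to see the same jitter. What remains when they do not?

**Theorem 3.** *If every neuron has its own fiber, then*

$$\Delta T\ge\frac{s}{c\,\Lambda^{5/4}\sqrt{L\ln(2\Lambda L)}}. \tag{7}$$

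*Conversely, let $\tau\ge4s$, let $\Lambda$ exceed an absolute constant, and let $L\ge\Lambda$. Then some network with one fiber per neuron, one relay, and total delay at most $\Lambda$ achieves $\Delta T\le cs\,\Lambda^{-5/4}L^{-1/2}$.*

The construction joins two hub neurons by one long line. Each hub projects through short lines to many neurons, whose spike counts reveal the hub's jitter.

For large $\Lambda$, $L\ge\Lambda^{3/2}$, and $\tau\ge4s$, the optimal resolution is thus known up to logarithmic factors in three settings:

| Restriction on the network | Optimal $\Delta T$ |
|---|---|
| Spans within one octave | $s\,\Lambda^{-1}L^{-1/2}$ |
| One fiber per neuron | $s\,\Lambda^{-5/4}L^{-1/2}$ |
| None | $s\,\Lambda^{-3/2}L^{-1/2}$ |

## Discussion

The power $L^{-1/2}$ found in [6] cannot be improved by any fixed network of this class. Its prefactor can, and the best possible gain is the 3/2 power of the total delay, up to logarithms.

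Theorems 1 and 2 also give the cost of ideal performance. To come within a constant factor of the single-fiber limit $sL^{-3/2}$ for long tones, a total delay of order $L^{2/3}$ is necessary and $L^{2/3}\ln^3L$ suffices. All the delay lines laid end to end can therefore be much shorter than the tone. With spans within one octave, a total delay at least of order $L$ is required.

The model has definite limits. The lower bounds use the fact that spikes are locked to the external input, as in the analytical treatment of [6]. They do not cover that study's event-based simulations, in which an internal spike can set the time of the next one. We charge for the delay lines that measure time, but not for the readout's memory and arithmetic. Our constructions are tuned to one reference period and assume exact delays. Their constants are large, so they establish scaling laws and make no numerical prediction for human hearing. The exact powers of the logarithms remain undetermined.

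## Methods

A network has finitely many neurons and $K\ge1$ connections. Each connection joins two different neurons, with at most one connection per ordered pair. An ordinary neuron fires at its first input spike. It fires at a later one exactly when a spike sent along one of its incoming connections satisfies Equation 1. A *relay* is a non-adapting neuron that fires at every input spike.

Delay and span are both part of a connection's specification, and the lower bounds hold for any values. Testing a connection against one cycle only is an idealization, made also in [6]. It is appropriate when $\tau$, $|t_\alpha-D_\alpha T|$, and the jitter are small compared with $T$. A physical reading of Theorem 2 thus requires $\tau+cs\sqrt{\ln\Lambda}$ to be well below $T$.

A readout is any function of the table that records which neurons fire in which cycles. It may use full knowledge of the network. For the lower bounds we give it more, namely the signs that decide Equation 1 for every connection and cycle. Those bounds consequently hold for any firing rule based on these outcomes.

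Several tools come from earlier work. Deforming a configuration while respecting nearly tight constraints, and controlling these constraints by percolation, is a method from statistical mechanics [11,12]. The matrix in the proof of Lemma 1 is a regularized Hessian of the logarithmic barrier, and our trace estimate parallels its strong self-concordance [13]. Equation S10 uses the correlated-sampling estimator of [14], and Equation S9 is a Haar expansion. Parabolic weights for frequency estimation appear in [15].

## Supplementary Methods

We measure time in units of $s$, so that $s=1$.

### Derivation of the resistor inequality (Lemma 1)

Translate coordinates so that $X$ has mean zero at the value of $\vartheta$ under consideration. For a smooth vector field $u$ put $\mathcal Su=x\cdot u-\operatorname{div}u$. If $u$ and its derivatives are bounded, two Gaussian integrations by parts give the standard identity

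$$\mathbb E(\mathcal Su)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}[(\nabla u)^2], \tag{S1}$$

in which $\nabla u$ is the Jacobian matrix.

Fix $\eta>0$ and let $\rho_e=(r_e^2+\eta^2)^{1/2}$. Let $B(x)$ be the matrix with rows $2a_e^{\mathsf T}/\rho_e$, and set

$$H=\mathrm{Id}+B^{\mathsf T}B,\qquad\phi=H^{-1}h,\qquad u=h-\phi,\qquad z=B\phi.$$

These fields are smooth and bounded, with bounded derivatives. The vector $\phi$ minimizes $|h-\phi|^2+|B\phi|^2$, so

$$|u|^2+|z|^2\le\mathcal E\ \text{ almost everywhere},\qquad |z|\le|h|\ \text{ everywhere}. \tag{S2}$$

The derivative of $H$ in a direction $y$ is $-8\sum_ea_ea_e^{\mathsf T}\,r_e\,(a_e\cdot y)/\rho_e^4$. Hence

$$\nabla\phi=H^{-1}B^{\mathsf T}WB,\qquad W=\operatorname{diag}(z_er_e/\rho_e).$$

The symmetric matrix $P=BH^{-1}B^{\mathsf T}$ has its eigenvalues in $[0,1]$. In terms of the Frobenius norm,

$$\operatorname{tr}[(\nabla u)^2]=\operatorname{tr}(PWPW)\le\|PW\|_F^2\le|z|^2.$$

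Equations S1 and S2 now give $\mathbb E(\mathcal Su)^2\le\mathbb E\mathcal E$.

The signs identify one of finitely many polyhedral cells $Q$. By the divergence theorem, $\mathbb E[\mathbf 1_Q\mathcal S\phi]$ is minus the Gaussian-weighted flux of $\phi$ through the boundary of $Q$. On a facet where $r_e=0$ we have $|a_e\cdot\phi|=\eta|z_e|/2\le\eta|h|/2$. The flux therefore vanishes as $\eta\to0$.

Because $h\cdot X=\mathcal Su+\mathcal S\phi$, the score of a cell is

$$\partial_\vartheta\ln\Pr(Q)=\mathbb E[h\cdot X\mid Q]=\lim_{\eta\to0}\mathbb E[\mathcal Su\mid Q].$$

Squaring, averaging over cells, and applying Jensen's inequality yields $I\le\mathbb E\mathcal E$. ∎

### Lower bound for arbitrary networks (Theorem 1)

Form a graph whose vertices are the input spikes $v=(m,n)$, and put $h_v=n$. Each instance of Equation 1 contributes two parallel edges, with

$$r_e=X_{m',n+D_\alpha}-X_{m,n}-t_\alpha\pm\tau,\qquad h_e:=D_\alpha.$$

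A vertex on fiber $m$ has degree at most $2d_m$. In Lemma 1, $a_e\cdot\phi$ is the difference of $\phi$ across $e$.

Suppose that $\mathbb E\mathcal E\le I_*$ at every period. By the Cauchy–Schwarz inequality, $\sum_Q|\partial_T\Pr(Q)|\le\sqrt{I_*}$. The total variation distance between the laws of the signs at $T$ and $T+\delta$ is then at most $\delta\sqrt{I_*}/2$. An accuracy of 95% requires a distance of at least 0.9, so

$$\Delta T\ge1.8/\sqrt{I_*}. \tag{S3}$$

We repeatedly use the following *density bound*: along a simple path, the variables $|r_e|$ have a joint density of at most one. Indeed, each step reaches a fresh Gaussian variable, so each conditional density is at most $2/\sqrt{2\pi}$.

Choose numbers $\epsilon_e>0$ that sum to at most $1/2$ at every vertex, and call $e$ *tight* if $|r_e|\le\epsilon_e$. For a path $\pi$, let $\epsilon(\pi)=\prod_{e\in\pi}\epsilon_e$, and let $h(\pi)$ be the difference of $h$ between its ends. Pick a root in each connected component of the tight edges. On that component let $\phi$ equal the root's value of $h$.

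In Equation 2, a vertex other than a root contributes $h(\pi)^2$, where $\pi$ is a simple tight path to its root. An edge inside a component contributes nothing. An edge $f$ between two components contributes $4h(\pi)^2/r_f^2$, where $\pi$ is a simple path between their roots whose only non-tight edge is $f$. We sum over all simple paths with at least one edge. The density bound and $\int_\epsilon^\infty r^{-2}dr=1/\epsilon$ give

$$\mathbb E\mathcal E\le\sum_\pi h(\pi)^2\epsilon(\pi)\Big(1+4\sum_{f\in\pi}\epsilon_f^{-2}\Big)\le5\sum_\pi h(\pi)^2\epsilon(\pi)\sum_{f\in\pi}\epsilon_f^{-2}. \tag{S4}$$

The paths of length $k$ through a given edge $e$ have total weight $\sum\epsilon(\pi)\le k2^{1-k}\epsilon_e$. Note also that $\sum_{k\ge1}k^32^{1-k}=52$.

First take $\epsilon_e=1/(4d)$ with $d=\max_md_m$. Since $h(\pi)^2\le k\sum_{e\in\pi}h_e^2$ on a path of length $k$,

$$\mathbb E\mathcal E\le260\cdot4d\sum_eh_e^2\le2080\,dL\sum_\alpha D_\alpha^2. \tag{S5}$$

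We have $d\le2K\le2\Lambda/D_{\min}$ and $\sum_\alpha D_\alpha^2\le\Lambda D_{\max}$. Equations S3 and S5 therefore imply Equation 3.

If all spans equal one, take instead $\epsilon_e=1/(4\max(d_m,d_{m'}))$ for an edge between fibers $m$ and $m'$. Now $h(\pi)^2\le k^2$, and

$$\mathbb E\mathcal E\le260\sum_f\epsilon_f^{-1}\le2080L\sum_\alpha(d_m+d_{m'})=2080L\sum_md_m^2.$$

With Equation S3 this proves Equation 4. ∎

### Lower bound for independent fibers (Theorem 3, first part)

Identify neurons with fibers and discard those without connections. Put $y_m=\min(d_m,\sqrt K)\ge1$, and write $y_v=y_m$ for $v=(m,n)$. List the neurons by decreasing $d_m$. Direct each edge *upward*, toward the neuron that comes earlier in the list. Let $y_e$ be the value of $y$ at the lower end of $e$, which is the smaller of its two values. Then

$$\sum_{e\ni v}y_e\le8y_v^2. \tag{S6}$$

If $d_m\le\sqrt K$, the sum is at most $2d_my_m=2y_m^2$. Otherwise, each other neuron $m'$ supplies at most four edges at $v$, each with $y_e\le d_{m'}$, so the sum is at most $8K$.

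Take $\epsilon_e=1/(32y_e)$. Equation S6 gives

$$\sum_{e\text{ leaving }v}\epsilon_e\le\frac14,\qquad\sum_{e\text{ entering }v}y_e^2\epsilon_e\le\frac{y_v^2}4. \tag{S7}$$

The upward paths from $v$, including the empty one, thus have total weight at most $4/3$. Let $U_v=\sum_\pi\epsilon(\pi)h(\pi)^2$, summed over these paths. Separating the first edge gives

$$U_v\le\sum_{e:v\to w}\epsilon_e\left(\tfrac83h_e^2+2U_w\right).$$

Multiply by $y_v^2$ and sum over $v$. By Equation S7 the terms with $U_w$ amount to at most half of the left side, so

$$\sum_vy_v^2U_v\le\frac16\sum_ey_eh_e^2. \tag{S8}$$

Let each vertex that has a tight upward edge point along the upward edge with the smallest $|r_e|$. Following the pointers from $v$ leads to a root. Let $\phi_v$ be that root's value of $h$. The density bound gives $\mathbb E(h_v-\phi_v)^2\le U_v$.

Put $\eta=(2KL)^{-4}$ and $\ell=\ln(1/\eta)\ge1$. We first restrict all expectations to the event that every $|r_e|\ge\eta$.

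An edge $f:v\to w$ contributes to Equation 2 only if $v$ and $w$ have different roots. Their pointer paths $\pi$ and $\pi'$ are then vertex-disjoint and form a simple path together with $f$. Fix such a pair of paths.

- If $\pi$ is empty, then $|r_f|>\epsilon_f$, and integrating $4/r_f^2$ gives $4/\epsilon_f$.
- If $\pi$ starts with an edge $e$, then $\epsilon_e=\epsilon_f$ and $\eta\le|r_e|\le\min(\epsilon_e,|r_f|)$. Integrating $4/r_f^2$ over both variables gives at most $4\ell=4\ell\,\epsilon_e/\epsilon_f$.

The remaining edges of both paths are tight. By the density bound, the expectation of $4/r_f^2$ on the event that $\pi$ and $\pi'$ are the pointer paths is in both cases at most $4\ell\,\epsilon_f^{-1}\epsilon(\pi)\epsilon(\pi')$. Moreover,

$$(\phi_v-\phi_w)^2\le3\left[h(\pi)^2+h_f^2+h(\pi')^2\right].$$

Summing over the paths bounds the expected contribution of $f$ by $c\ell\,y_f(h_f^2+U_v+U_w)$. By Equations S6 and S8, all vertices and edges together contribute at most $c\ell\sum_ey_eh_e^2$.

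The excluded event has probability at most $2KL\eta$, and always $\mathcal E\le|h|^2\le2KL^3$. It therefore adds at most one. Hence

$$\mathbb E\mathcal E\le c\ln(2KL)\,L\sqrt K\sum_\alpha D_\alpha^2\le c\ln(2\Lambda L)\,L\Lambda^{5/2},$$

and Equation S3 yields Equation 7. ∎

### Construction of the multiscale network (Theorem 2)

Let the true period be $T+\delta'$. Put $x_n=X_n-nT=\xi_n+n\delta'$ and $Z_{j,n}=x_{n+2^j}-x_n$. An ideal *ruler* of level $j$ and shift $\theta\in[0,1)$ reports $\lfloor Z_{j,n}-\theta\rfloor$ for every $n$. We analyze ideal rulers first and then build them from neurons.

**Lemma 2.** *Let $J\ge1$ and $0<\sigma\le2^{-J}$. For $0\le j<J$ take $K_j=\lceil216J/(2^j\sigma)\rceil$ rulers of level $j$. Let the shifts be equally spaced at level zero, and independent and uniform at the other levels. There is an estimate $\tilde Z_{J,n}$, computed by one fixed rule from readings that involve only the cycles $n,\dots,n+2^{J+1}$, such that*

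$$\mathbb E(\tilde Z_{J,n}-Z_{J,n})^2\le\sigma^2$$

*for every $\delta'$. The expectation is over the jitter and the shifts.*

*Proof.* Let $A_{j,n}$ be the mean of $x_n,\dots,x_{n+2^j-1}$, and put

$$Y_{j,n}=A_{j,n+2^j}-A_{j,n}=2^{-j}\sum_{i=n}^{n+2^j-1}Z_{j,i}.$$

Because $A_{j+1,n}=A_{j,n}+Y_{j,n}/2$, we have $x_n=A_{j,n}-\frac12\sum_{l<j}Y_{l,n}$. Consequently

$$Z_{j+1,n}=Y_{j,n}+Y_{j,n+2^j}+\frac12\sum_{l<j}\left(Y_{l,n}-Y_{l,n+2^{j+1}}\right). \tag{S9}$$

The rulers of level zero give an estimate $\hat Y_{0,n}$ of $Y_{0,n}=Z_{0,n}$ with error at most $1/K_0$. Given $\hat Y$ at all levels up to $j$, define $\tilde Z_{j+1,n}$ by substituting $\hat Y$ in Equation S9. For $1\le j<J$ and $w=2^j$, define

$$\hat Y_{j,n}=\frac1w\sum_{i=n}^{n+w-1}\left[\tilde Z_{j,i}+\frac1{K_j}\sum_\theta\left(\lfloor Z_{j,i}-\theta\rfloor-\lfloor\tilde Z_{j,i}-\theta\rfloor\right)\right], \tag{S10}$$

in which $\theta$ runs over the shifts of level $j$. By induction, $\tilde Z_{j,n}$ uses only the cycles from $n$ to $n+2\cdot2^j$, and $\hat Y_{j,n}$ only those from $n$ to $n+3\cdot2^j$.

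Since $\int_0^1\lfloor z-\theta\rfloor\,d\theta=z-1$, the error of $\hat Y_{j,n}$ has mean zero given the jitter and the shifts of lower levels. Errors at different levels are therefore orthogonal. With $v_j=\sup_n\mathbb E(\hat Y_{j,n}-Y_{j,n})^2$, Equation S9 gives

$$\mathbb E(\tilde Z_{j+1,n}-Z_{j+1,n})^2\le4\sum_{l\le j}v_l.$$

It remains to show that $v_j\le\sigma^2/(4J)$. This holds for $j=0$, and we proceed by induction.

Let $\Gamma_i$ be the interval between $Z_{j,i}$ and $\tilde Z_{j,i}$, and let $\lambda_i$ be its length. By the induction hypothesis, $\mathbb E\lambda_i^2\le\sigma^2$. For almost every $\theta$, the difference of floors in Equation S10 has absolute value equal to the number of points of $\theta+\mathbb Z$ in $\Gamma_i$. The conditional variance of $\hat Y_{j,n}$ is thus at most

$$\frac1{w^2K_j}\sum_{i,i'}\sum_{p\in\mathbb Z}|\Gamma_i\cap(\Gamma_{i'}+p)|\ \le\ \frac2{w^2K_j}\sum_i\lambda_i\,\nu_i(2\lambda_i). \tag{S11}$$

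Here $i$ and $i'$ run from $n$ to $n+w-1$, and $\nu_i(r)$ counts the pairs $(i',p)$ with $|Z_{j,i'}+p-Z_{j,i}|\le r$. The inequality follows by charging each overlap to the longer interval.

These $w$ variables $Z_{j,i}$ involve disjoint pairs of spikes. They are independent Gaussians of variance two, and their density modulo one is at most two. Let $k\ge1$ be an integer.

- If $k\ge w/2$, then $\nu_i(k/w)\le2k+w\le4k$.
- If $k<w/2$, then given $Z_{j,i}$ the count $\nu_i(k/w)-1$ is binomial with mean at most $4k$. It reaches $8k+t$ with probability at most $e^{4(e-1)k-8k-t}\le e^{-k-t}$.

Let $G_i$ be the positive part of $\sup_k[\nu_i(k/w)-1-8k]$. A union bound gives $\Pr(G_i\ge t)\le e^{-t}$ for $t>0$, so $\mathbb EG_i^2\le2$. For every $r\ge0$ we have $\nu_i(r)\le9+G_i+8wr$. The Cauchy–Schwarz inequality and $w\sigma\le1$ now give

$$\mathbb E[\lambda_i\nu_i(2\lambda_i)]\le9\sigma+\sqrt2\,\sigma+16w\sigma^2\le27\sigma.$$

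By Equation S11, $v_j\le54\sigma/(wK_j)\le\sigma^2/(4J)$. ∎

*The network.* Put

$$\ell=\ln\Lambda,\qquad R=\lceil12\sqrt\ell\,\rceil,\qquad\sigma=c_1\ell^{5/2}/\Lambda.$$

Let $F=2^J$ be the largest power of two not exceeding $\min(2D,1/\sigma)$. For large $\Lambda$ we have $1\le J\le2\ell$.

Realize each ruler of Lemma 2 by $2R+2$ neurons, indexed by $p=-R-1,\dots,R$. Neuron $p$ receives one connection from the relay, with span $2^j\le D$ and delay $2^jT+\tau+\theta+p$. It fires in cycle $n+2^j$ exactly when

$$\theta+p\le Z_{j,n}\le\theta+p+2\tau.$$

Take as the reading the largest index that fires, or zero if none does. Because $2\tau\ge1$, this is the ideal reading whenever $|Z_{j,n}|\le R$. The total delay is at most $217(2R+2)J^2/\sigma$, which is at most $\Lambda$ for a suitable absolute constant $c_1$.

*The local error.* Set $\delta=c_2(\sigma/\sqrt{FL}+L^{-3/2})$, with an absolute constant $c_2$ chosen below, and let $\delta'\in\{0,\delta\}$. Since $F\le L/4$, we have $F\delta\le2c_2\le R/2$ for large $\Lambda$. Each $|Z_{j,i}|$ with $j\le J$ then exceeds $R$ with probability at most $2e^{-R^2/16}\le2\Lambda^{-9}$. The probability that this occurs anywhere in a block of $2F+1$ cycles is at most $2\Lambda^{-7}$.

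Apply the rule of Lemma 2 to the actual readings and clip the result to $[-R,R]$. Call the outcome $\hat Z_n$ and put $\zeta_n=\hat Z_n-Z_{J,n}$. Outside the exceptional event the readings are ideal, and clipping cannot increase the error. On that event $|\zeta_n|\le R+|Z_{J,n}|$. Hence

$$\mathbb E\zeta_n^2\le\sigma^2+cR^2\Lambda^{-7/2}\le2\sigma^2.$$

We can therefore fix the shifts so that $\mathbb E_0\zeta_n^2+\mathbb E_\delta\zeta_n^2\le4\sigma^2$, where the subscript gives $\delta'$. This holds for all $n$ at once, because $\zeta_n$ is one fixed function of the differences among $x_n,\dots,x_{n+2F}$.

For the same reason, the two laws of $\zeta_n$ arise from Gaussian densities $p_0$ and $p_\delta$ whose means differ by $\mu=\delta(0,1,\dots,2F)$. These satisfy

$$\int(\sqrt{p_\delta}-\sqrt{p_0})^2=2\left(1-e^{-|\mu|^2/8}\right)\le c\,\delta^2F^3.$$

By the Cauchy–Schwarz inequality,

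$$|\mathbb E_\delta\zeta_n-\mathbb E_0\zeta_n|\le c\,\sigma\delta F^{3/2}\le F\delta/2. \tag{S12}$$

The last step holds for large $\Lambda$ because $\sigma\sqrt F\le\sqrt\sigma$.

*The readout.* Let $L'=L-2F\ge L/2$. Take weights $\omega_n\propto n(L'+1-n)$ for $1\le n\le L'$, normalized to sum to one, and zero otherwise. They satisfy $\omega_n\le c/L$ and $|\omega_{n+1}-\omega_n|\le c/L^2$. Put

$$S=\frac1F\sum_n\omega_n\hat Z_n=\delta'+\frac1F\sum_n(\omega_{n-F}-\omega_n)\xi_n+\frac1F\sum_n\omega_n\zeta_n.$$

The second term has variance at most $c/L^3$. Errors $\zeta_n$ more than $2F$ cycles apart are independent, so the third has variance at most $c\sigma^2/(FL)$. The standard deviation of $S$ is thus at most $c\delta/c_2$ under either period, with $c$ independent of $c_2$.

By Equation S12 the two means of $S$ differ by at least $\delta/2$. For large $c_2$, Chebyshev's inequality shows that a threshold midway between them is 95% accurate.

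Finally, $F\ge\min(D,1/(2\sigma))\ge D/(2c_1\ell^{5/2})$. Hence $\sigma/\sqrt F\le c\,\ell^{15/4}/(\Lambda\sqrt D)$, which proves Equation 6. ∎

### Construction of the two-hub network (Theorem 3, second part)

Let $k=\lfloor\Lambda/3\rfloor$. A relay $a$ projects to a neuron $b$ with span $k$ and delay $kT+\tau$. Each of $a$ and $b$ projects to $k$ further neurons, its *leaves*, with span one and delay $T+\tau$. The total delay is $3k$.

Let the period be $T+\delta$ with $0\le\delta\le k^{-3/2}$. For $1\le n\le L-k-1$ put $x=\xi_{a,n}-\delta$ and $y=\xi_{b,n+k}-\delta$. Neuron $b$ fires in cycle $n+k$ exactly when

$$-k\delta\le y-x\le2\tau-k\delta. \tag{S13}$$

Let $N_a$ count the leaves of $a$ that fire in cycle $n+1$. Let $N_b$ count the leaves of $b$ that would fire in cycle $n+k+1$ if $b$ fired. Given $x$ and $y$, these are independent binomial variables with $k$ trials and success probabilities $q(x)$ and $q(y)$. Here $q(x)=\Phi(x+2\tau)-\Phi(x)$, and $\Phi$ is the standard Gaussian distribution function.

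Let $E_n$ be the event that $b$ fires and

$$k/4\le N_a\le3k/4,\qquad|N_a-N_b|\le3\sqrt k. \tag{S14}$$

This event can be read from the firing pattern. Different values of $n$ use disjoint input spikes, so the $E_n$ are independent. Denote their common probability by $P_\delta$.

*The events are rare.* The function $q$ is symmetric about $-\tau$ and monotone on either side. For $x\ge-\tau$ and $\tau\ge4$, the condition $q(x)\in[0.05,0.95]$ forces $|x|\le1.7$ and hence $|q'(x)|\ge0.09$. The variable $q(y)$ therefore has a density of at most $c$ on $[0.05,0.95]$.

Let $k/8\le j\le7k/8$. Because $\int_0^1\binom kjp^j(1-p)^{k-j}dp=1/(k+1)$, values of $q(y)$ in that range contribute at most $c/k$ to $\Pr(N_b=j)$. The other values contribute an amount exponentially small in $k$, by Hoeffding's inequality. The counts $N_a$ and $N_b$ are independent, and for large $k$ Equation S14 confines $N_b$ to at most $6\sqrt k+1$ such values $j$. Thus

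$$P_\delta\le c/\sqrt k. \tag{S15}$$

*Their probability is sensitive to the period.* Let $g(x,y)$ be the conditional probability of Equation S14. This function does not depend on $\delta$. The probability $P_\delta$ is the expectation of $g$ over the strip in Equation S13. Replacing the law of $(x,y)$ by the standard Gaussian law changes this expectation by at most $\delta$, which bounds the total variation distance between the two laws.

Compared with $\delta=0$, the strip gains the region $-k\delta\le y-x<0$. Consider the part of it with $|x|\le1/2$, which has area $k\delta$. There $q(x)\in[0.3,0.7]$ and $k|q(x)-q(y)|\le0.4\sqrt k$. The conditional variance of $N_a-N_b$ is at most $k/2$. For large $k$, Chebyshev's inequality therefore gives $g\ge1/2$, and the Gaussian density on this part is at least $0.1$. The gain is at least $0.05\,k\delta$.

The strip loses the region $2\tau-k\delta<y-x\le2\tau$. There $y-x\ge7$, so the loss is at most $10^{-5}k\delta$. For large $k$,

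$$P_\delta-P_0\ge0.05\,k\delta-10^{-5}k\delta-\delta\ge0.04\,k\delta. \tag{S16}$$

There are at least $L/2$ events $E_n$. By Equation S15, the fraction of them that occur has standard deviation at most $c\,k^{-1/4}L^{-1/2}$ under either period. By Equation S16 and Chebyshev's inequality, a threshold on this fraction is 95% accurate for

$$\delta=c_3\,k^{-5/4}L^{-1/2},$$

with a large absolute constant $c_3$. Because $L\ge k$, this choice satisfies $\delta\le k^{-3/2}$ for large $k$, as assumed. ∎
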